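# Learning a manifold from its topological reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Givchi and Shafto defined the topological reach $\eta$ of a manifold as the radius up to which its neighbourhoods keep its homotopy type. They proposed that data dense at scale $\eta$ suffice to learn that type. We determine how dense the data must be. For compact manifolds covered by $V$ balls of radius $\eta$, the critical precision is $\Theta(\eta V^{-2})$ in $\mathbb R^2$ and $\eta e^{-\Theta(\sqrt V)}$ in $\mathbb R^3$, while in $\mathbb R^4$ no precision suffices. The extremal examples have boundary. For closed orientable surfaces we prove the proposal in every ambient dimension, and for closed simply connected $10$-manifolds we disprove it.

## 1 Introduction

The standard guarantees for learning a manifold from points depend on its reach, so one narrow neck makes them expensive. Wang, Givchi and Shafto [17] showed that a teacher who knows the topology can avoid this cost by demonstrating loops. To explain how the teacher could acquire that knowledge, their appendix introduces the *topological reach*. This is the largest $\eta$ such that every offset of radius at most $\eta$ is homotopy equivalent to the manifold. They argue that $\eta$-dense data should then reveal the topology.

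We ask whether this is so. If the equivalences were required to be inclusions, the argument of Chazal and Lieutier [4] would give a positive answer, up to a constant factor. The definition asks for less. It constrains each offset separately, as a constant Betti curve does, and allows a hole to close at the moment another one opens. A long relay of short-lived holes can then imitate one persistent hole, and a small perturbation can erase the whole relay.

We find that the ambient dimension decides how fine a relay can be. The resulting cost in precision is polynomial in the plane, stretched exponential in space, and unbounded from dimension four on. For closed orientable surfaces, Poincaré duality removes the cost altogether.

Sec. 2 fixes the definitions, Sec. 3 states and proves the results, and Sec. 4 discusses them. Appendix A proves a packing inequality used in Sec. 3.1.

## 2 Preliminaries

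Balls $B_\epsilon(x)$ are closed. For compact $X\subset\mathbb R^n$, let $d_X$ be the distance to $X$ and $U_\epsilon(X)=\{d_X\le\epsilon\}$ its **offset**. We write $d_H$ for Hausdorff distance, $\simeq$ for homotopy equivalence and $\Sigma$ for unreduced suspension. The letters $c,C$ denote positive absolute constants that may change from line to line. Manifolds are compact topological submanifolds, possibly with boundary. All our examples are orientable and piecewise smooth.

A manifold $\mathcal M$ has **topological reach at least $\eta$** if $U_\epsilon(\mathcal M)\simeq\mathcal M$ for all $0\le\epsilon\le\eta$. This is unaffected by an inclusion $\mathbb R^n\subset\mathbb R^{n'}$, since the new offsets deformation retract onto the old ones.

A **$\delta$-sample** of $\mathcal M$ is a finite set $\mathcal D$ with $d_H(\mathcal D,\mathcal M)\le\delta$. The learner $\mathcal A(\epsilon)$ of [17] returns $U_\epsilon(\mathcal D)$.

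Consider the manifolds in $\mathbb R^n$ that have topological reach at least $\eta$ and can be covered by $V$ balls of radius $\eta$. Thus $V$ is essentially the amount of data that the proposal calls for. The **critical precision** of this class is
$$\Delta_n(V)=\inf\{d_H(\mathcal M,\mathcal M')/\eta:\ \mathcal M,\mathcal M'\text{ in the class},\ \mathcal M\not\simeq\mathcal M'\}.$$
If $2\delta<\eta\Delta_n(V)$, every $\delta$-sample determines the homotopy type. If $\delta>\eta\Delta_n(V)$, two inequivalent manifolds share a $\delta$-sample, so every learner fails on one of them. By scaling, we take $\eta=1$ in all proofs.

A point $x\notin X$ is **critical** if it lies in the convex hull of its nearest points in $X$. The number $d_X(x)$ is then a **critical value**. We use three standard facts.

**(F1)** If $0<s<t$ and $[s,t]$ contains no critical value, then $U_t(X)$ deformation retracts onto $U_s(X)$ [11].

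**(F2)** Finitely many compact semialgebraic sets can be triangulated simultaneously. Hence, if two such sets $A,A'$ are contractible and meet, then $A\cup A'\simeq\Sigma(A\cap A')$.

**(F3)** A continuous semialgebraic surjection between compact semialgebraic sets with contractible fibres is a homotopy equivalence [16].

## 3 Topological reach and manifold learning

**Theorem 3.1.** For all $V$ larger than an absolute constant,
$$cV^{-2}\le\Delta_2(V)\le CV^{-2},\qquad e^{-C\sqrt V}\le\Delta_3(V)\le e^{-c\sqrt V},\qquad \Delta_n(V)=0\quad(n\ge4).$$

**Theorem 3.2.**

(a) Two closed connected orientable surfaces in $\mathbb R^n$, with topological reach at least $\eta$ and Hausdorff distance at most $\eta/60$, have the same genus.

(b) There is a ball in $\mathbb R^{14}$ that contains, for every $\delta>0$, two closed simply connected $10$-manifolds with topological reach at least $1$ and Hausdorff distance at most $\delta$ that are not homotopy equivalent.

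### 3.1 Learning with a random radius

Existing sampling theorems for offsets assume a lower bound on the reach [14, 1], the $\mu$-reach [3], the weak feature size [4] or the homological feature size [5]. Each of these hypotheses supplies an interval of radii on which the inclusions of offsets lose no information. Topological reach does not supply one, so we have to find one.

Ferry [8] proved that the critical values have measure zero when $n\le3$, and that this can fail when $n=4$. Fu [9] and Rataj and Zajíček [15] refined his results. We need a rate at the borderline $n=3$. Put
$$\omega_2(\delta)=\sqrt\delta,\qquad \omega_3(\delta)=\frac1{\log^2(1/\delta)}.$$
In the next lemma, the planar exponent is known from [9, 15], inequality (1) is Ferry's, and sorting points by their nearest neighbours goes back to Erdős [6].

**Lemma 3.3.** Let $n\in\{2,3\}$ and $0<\delta\le1/8$. Let $X\subset\mathbb R^n$ be compact and covered by $V$ balls of radius $2$. Then any $\delta$-separated set of critical values in $[1/4,2]$ has at most $CV\omega_n(\delta)/\delta$ elements.

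*Proof.* Write a critical point as a convex combination $x=\sum\lambda_ia_i$ of nearest points. For every $y$ we have $\sum\lambda_i|y-a_i|^2=|y-x|^2+d_X(x)^2$, and the left side is at least $d_X(y)^2$. So any two critical points satisfy
$$|d_X(x)^2-d_X(y)^2|\le|x-y|^2.\tag{1}$$

Choose one critical point $x$ for each of the given values. It has nearest points $a,a'$ with $(a-x)\cdot(a'-x)\le0$, so $1/3<|a-a'|\le4$. Partition $\mathbb R^n$ into cubes of diameter $1/12$, and classify $x$ by the ordered pair of cubes containing $a$ and $a'$. There are at most $CV$ classes, each of diameter at most $5$.

Fix a class, and let $e$ be the vector $a-a'$ of one of its members. Let $x,y$ be any two members, with pairs $(a,a')$ and $(b,b')$. Adding $|x-a|^2\le|x-b'|^2$ and $|y-b'|^2\le|y-a|^2$ gives $(x-y)\cdot(a-b')\ge0$. Likewise $(x-y)\cdot(b-a')\le0$. Both $a-b'$ and $b-a'$ are within $1/6$ of $e$, so
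$$|(x-y)\cdot e|\le\tfrac16|x-y|\le\tfrac12|e|\,|x-y|.$$

Let $\pi$ be the orthogonal projection onto $e^\perp$. List the class as $x_1,\dots,x_N$ by increasing value. By (1),
$$|\pi x_i-\pi x_j|^2\ge\tfrac34|x_i-x_j|^2\ge\tfrac38\delta|i-j|.$$
If $n=2$, the projected points lie in an interval of length $5$, so $N\le C\delta^{-1/2}$. If $n=3$, we rescale and apply Proposition A.1 to get $\sqrt N(2+\log N)\le C\delta^{-1/2}$. Treating $N\ge\delta^{-1/2}$ and $N<\delta^{-1/2}$ separately gives $N\le C\omega_3(\delta)/\delta$. $\Box$

**Proposition 3.4.** Let $n\in\{2,3\}$ and $0<\delta\le1/8$. Let $X,Y\subset\mathbb R^n$ be compact, with $d_H(X,Y)\le\delta$ and $X$ covered by $V$ unit balls. Then $U_\epsilon(X)\simeq U_\epsilon(Y)$ for all $\epsilon\in[1/2,1]$ outside a set of measure at most $CV\omega_n(\delta)$.

*Proof.* Discard every $\epsilon$ within $2\delta$ of a critical value of $X$ or $Y$. Lemma 3.3, applied to maximal $\delta$-separated sets of critical values, bounds the discarded measure by $CV\omega_n(\delta)$. For any other $\epsilon$, consider
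$$U_{\epsilon-\delta}(Y)\subset U_\epsilon(X)\subset U_{\epsilon+\delta}(Y)\subset U_{\epsilon+2\delta}(X).$$
By (F1), both composites of two consecutive inclusions are homotopy equivalences. As in [4], the middle inclusion therefore has a left and a right homotopy inverse. Finally, $U_{\epsilon+\delta}(Y)\simeq U_\epsilon(Y)$ by (F1). $\Box$

*Proof of the lower bounds in Theorem 3.1.* Suppose $d_H(\mathcal M,\mathcal M')\le\delta$ and $CV\omega_n(\delta)<1/2$. Then some $\epsilon\in[1/2,1]$ gives $\mathcal M\simeq U_\epsilon(\mathcal M)\simeq U_\epsilon(\mathcal M')\simeq\mathcal M'$. Solving the inequality for $\delta$ gives both bounds. $\Box$

**Remark 3.5.** A very simple learner attains these bounds. Given a $\delta$-sample, draw $\epsilon$ uniformly from $[\eta/2,\eta]$ and run $\mathcal A(\epsilon)$. By Proposition 3.4, the probability of error is at most $CV\omega_n(\delta/\eta)$.

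### 3.2 Manifolds that samples cannot separate

We first describe the idea in the plane.

**Example 3.6.** Take a solid clamp whose jaws open in many small steps. All its offsets are contractible. Now put a pair of small opposing teeth on each step after the first. As $\epsilon$ grows, the offsets of two opposing teeth meet and enclose a hole. That hole is filled when the offset closes the rest of the step. If each tooth is exactly one step high, the next pair meets at that same radius. The toothed clamp then has one hole at every radius in a long interval, although it is very close to the plain clamp.

The following lemma computes the offsets of such clamps. Placing two sheets symmetrically about a hyperplane is the device of Ferry's example [8].

Let $P\subset\mathbb R^d$ be a compact convex semialgebraic set with nonempty interior, and let $\kappa>0$. Let $h:P\to[0,2]$ be semialgebraic and $C^2$, with $\min h=0$ and $\|\operatorname{Hess}h\|\le1/4$. Put
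$$K(h)=\{(x,z)\in P\times[-3,3]:z^2\ge h(x)^2-\kappa^2\},\qquad L_\epsilon=\{h\le\sqrt{\epsilon^2+\kappa^2}\}.$$
Let $W_\epsilon$ be the slice of $U_\epsilon(K(h))$ at $z=0$.

**Lemma 3.7.** For every $\epsilon\ge0$, we have $W_\epsilon\simeq L_\epsilon$ and $U_\epsilon(K(h))\simeq\Sigma L_\epsilon$.

*Proof.* Over a point $y\in U_\epsilon(P)$, the part of the offset with $z\ge0$ is a union of intervals, one for each $x\in P\cap B_\epsilon(y)$. All of them contain $[2,3]$, so the union is an interval. The upper half of the offset thus deformation retracts onto the convex set $U_\epsilon(P)\times\{3\}$. By symmetry and (F2), the offset is homotopy equivalent to $\Sigma W_\epsilon$.

Let $\psi=\max(h^2-\kappa^2,0)$. Then $L_\epsilon=\{\psi\le\epsilon^2\}$ and
$$W_\epsilon=\{y:\min_{x\in P}(\psi(x)+|x-y|^2)\le\epsilon^2\}\supset L_\epsilon.$$
Since $\operatorname{Hess}(h^2)\ge2h\operatorname{Hess}h\ge-I$, the function being minimised is strictly convex. Its minimiser $p(y)$ is therefore unique and continuous in $y$, and $p(W_\epsilon)\subset L_\epsilon$.

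For $y\in W_\epsilon$, the segment from $y$ to $p(y)$ stays in $W_\epsilon$, as the choice $x=p(y)$ shows. For $y\in L_\epsilon$, convexity gives $\psi(x)+|x-y|^2\le\psi(y)$ for all $x$ on this segment, so the segment stays in $L_\epsilon$. Hence $p$ is a homotopy inverse of the inclusion. $\Box$

We now need a function with many plateaus on a small cube. We use a finite version of Whitney's counterexample to Sard's theorem [18], written as a sum of staircases as in Grinberg [10].

Fix $m\in\{1,2,3\}$ and integers $q,k\ge1$ with $N:=2^{mk}\ge4q$. Put $\sigma=2/N$ and $\kappa=\sigma/2$. The function $\theta(t)=10t^3-15t^4+6t^5$ rises from $0$ to $1$ on $[0,1]$. Its first two derivatives vanish at both ends, it is convex on $[0,1/2]$, and
$$|\theta''(t)|\le6,\qquad 0<\theta'(t)/t\le6\qquad(0<t<1).$$

Let $A$ be the set of the $2^k$ integers in $[0,N)$ whose digits in base $2^m$ are all $0$ or $1$. Define a nondecreasing $C^2$ function $f$ on an interval $[0,\ell]$ as follows.

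- For each $a\in A$, it equals $\sigma a$ on a plateau of length $15\sqrt{q\sigma}$.
- Between the plateaus of consecutive $a<a'$, it rises as a rescaled copy of $\theta$ over a length $10\sqrt{\sigma(a'-a)}$.

Then $|f''|\le0.06$. On $P=[0,\ell]^m$ put
$$h_0(x)=\sum_{i=1}^m2^{i-1}f(x_i).$$
We have $0\le h_0\le2-\sigma$ and $\|\operatorname{Hess}h_0\|\le0.24$. Every integer $0\le j<N$ is uniquely of the form $\sum2^{i-1}a_i$ with $a_i\in A$. So $h_0=j\sigma$ on a cube $Q_j$ of side $15\sqrt{q\sigma}$, whose centre we call $c_j$.

For $0\le i<k$, exactly $2^{k-1-i}$ consecutive pairs in $A$ have their highest differing digit in place $i$. Their difference is at most $2^{mi}$. Therefore
$$\ell\le C\sqrt q\,2^{k(1-m/2)}+C\sum_{i=1}^k2^{i(1-m/2)}.\tag{2}$$

Finally, in any dimension, define the bump $\beta(y)=1-\theta(|y|/(5\sqrt{q\sigma}))$ for $|y|\le5\sqrt{q\sigma}$, and $\beta=0$ elsewhere. It is semialgebraic and $C^2$, with $\|\operatorname{Hess}(q\sigma\beta)\|\le0.24$.

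**Proposition 3.8.** There are $(m+1)$-manifolds $\mathcal M\subset\mathcal M'\subset[0,\ell]^m\times[-3,3]$, both of topological reach at least $5/4$, with $d_H(\mathcal M,\mathcal M')\le3q/N$. The first is contractible, and the second is homotopy equivalent to a wedge of $q$ circles.

*Proof.* Let
$$h_1(x)=h_0(x)-\sigma\sum_{j=1}^{N-1}\min(j,q)\,\beta(x-c_j),\qquad \mathcal M=K(h_0),\quad\mathcal M'=K(h_1).$$
Each bump is supported in the interior of its own cube, where $h_0$ is constant. So Lemma 3.7 applies to both functions.

*Offsets.* Let $0\le\epsilon\le5/4$ and $t=\sqrt{\epsilon^2+\kappa^2}<3/2$. Since $h_0$ is nondecreasing in each coordinate, $\{h_0\le t\}$ is star-shaped about the origin.

The set $\{h_1\le t\}$ is the disjoint union of $\{h_0\le t\}$ and one closed ball, possibly a point, in each $Q_j$ with $t/\sigma<j\le t/\sigma+q$. There are exactly $q$ such indices, because $t/\sigma+q<N$. So $\{h_1\le t\}$ has $q+1$ contractible components. Lemma 3.7 now gives the stated homotopy types for every $\epsilon\in[0,5/4]$.

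*Distance.* If $(x,z)\in\mathcal M'$, then $|z|\ge h_1(x)-\kappa\ge h_0(x)-(q+\frac12)\sigma$. A vertical move of length at most $(q+\frac12)\sigma\le3q/N$ therefore takes this point into $\mathcal M$.

*Manifold structure.* Both sets are $C^2$ manifolds with corners, because the active defining inequalities have independent gradients. This is clear except where $z=0$ and $h=\sigma/2$. If such a point $x$ lies in some $Q_j$, it lies on the slope of a bump, so it is interior to $P$ and $\nabla h\ne0$. Otherwise some $x_i$ is interior to a rising interval of $f$. Then $\partial_ih\ne0$, and no face normal to the $i$th axis is active. $\Box$

*Proof of the upper bounds in Theorem 3.1.* Take $q=1$. Both manifolds are covered by $C(1+\ell)^m$ unit balls. By (2), this number is at most $C2^{k/2}$ for $m=1$, at most $Ck^2$ for $m=2$, and at most $C$ for $m=3$. The Hausdorff distances are at most $3\cdot2^{-k}$, $3\cdot4^{-k}$ and $3\cdot8^{-k}$ respectively. In the first two cases take the largest $k$ that $V$ allows. In the third let $k\to\infty$. $\Box$

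**Remark 3.9.** The examples do not depend on noise or on an adversarial choice of points. A dense subset of $\mathcal M$ lies on both manifolds. Also, for $q=1$, we have $\operatorname{vol}(\mathcal M)\ge2\ell^m$ and $\operatorname{vol}(\mathcal M'\setminus\mathcal M)\le6\ell^m/N$. The uniform distributions are thus within $3/N$ in total variation. A learner that is right on both with probability $2/3$ needs at least $N/9$ independent points. This is $e^{\Omega(\sqrt V)}$ in $\mathbb R^3$ and unbounded in $\mathbb R^4$.

The corners can be removed as well. Compact $C^2$ manifolds with corners have positive reach [7]. So small offsets of $\mathcal M$ and $\mathcal M'$ give the same bounds on $\Delta_n$, with $C^{1,1}$ boundaries.

**Remark 3.10.** Consider manifolds of topological reach at least $1$ in a fixed large ball. In $\mathbb R^3$ they have finitely many homotopy types, since $\Delta_3>0$ and the Hausdorff metric on subsets of the ball is totally bounded. In $\mathbb R^4$ they have infinitely many, since (2) is bounded independently of $q$ when $m=3$ and $2^k\ge q$.

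### 3.3 Learning closed surfaces

For a closed surface, the cup product limits how much cohomology a relay can replace. In this subsection $H^*$ is Čech cohomology with rational coefficients.

**Lemma 3.11.** Let $X\subset\mathbb R^n$ be compact and $0<\frac{\sqrt3}2t\le s\le t$. Any two classes in the kernel of $H^1(U_t(X))\to H^1(U_s(X))$ have product zero.

*Proof.* By continuity of Čech cohomology, for small $\gamma>0$ the two classes extend to $\{d_X<t+\gamma\}$ and vanish on $\{d_X<s+\gamma\}$. It therefore suffices to prove the lemma for open offsets. By the nerve theorem, we may replace these by the nerves $\mathcal N_s\subset\mathcal N_t$ of their covers by open balls centred on $X$.

Represent the classes by cocycles $\alpha,\alpha'$ on $\mathcal N_t$ that vanish on every edge of $\mathcal N_s$. The vertices of a triangle of $\mathcal N_t$ lie in an open ball of radius $t$, so its squared side lengths sum to less than $9t^2$. One side is then shorter than $\sqrt3\,t\le2s$, and belongs to $\mathcal N_s$.

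Write $w=(\alpha,\alpha')$, a cocycle with values in $\mathbb Q^2$. On an ordered triangle $abc$, the cochain $\alpha\smile\alpha'-\alpha'\smile\alpha$ takes the value $\det(w(ab),w(bc))$. This vanishes, because $w(ab)+w(bc)=w(ac)$ and one of these three vectors is zero. The cochain represents $2[\alpha][\alpha']$, so the product is zero. $\Box$

Let $r_i(X;s,t)$ be the rank of $H^i(U_t(X))\to H^i(U_s(X))$.

**Proposition 3.12.** Let $\mathcal M$ be a closed connected orientable surface of genus $g$ with topological reach at least $1$. For $\sqrt3/2\le s\le t\le1$,
$$r_1(\mathcal M;s,t)=g\,\bigl(1+r_2(\mathcal M;s,t)\bigr).$$

*Proof.* Both offsets have the cohomology ring of $\mathcal M$. So each $H^1$ is a symplectic space of dimension $2g$, and $r_2\in\{0,1\}$. If $r_2=1$, nondegeneracy of the product makes the restriction injective on $H^1$, and $r_1=2g$.

If $r_2=0$, the image of $H^1$ is isotropic, so $r_1\le g$. The kernel is isotropic by Lemma 3.11, so $r_1\ge g$. $\Box$

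*Proof of Theorem 3.2(a).* Let $\delta=1/60$. For $j=0,\dots,4$, put $s_j=1-(4+j)\delta$ and $t_j=1-(4-j)\delta$. These radii lie in $[\sqrt3/2,1]$. Let $X_j$ be the first surface for even $j$ and the second for odd $j$. Then
$$U_{s_{j+1}}(X_{j+1})\subset U_{s_j}(X_j)\subset U_{t_j}(X_j)\subset U_{t_{j+1}}(X_{j+1}),$$
so $r_i(X_j;s_j,t_j)$ is nonincreasing in $j$. The five values of $r_2$ lie in $\{0,1\}$, so three consecutive ones agree, say at $j,j+1,j+2$. Proposition 3.12 gives
$$g(X_j)\ge g(X_{j+1})\ge g(X_{j+2})=g(X_j).\qquad\Box$$

### 3.4 Closed manifolds of higher dimension

We first build a sphere whose cavity is replaced by a relay of small cavities. We then use it as the fibre of two different bundles.

Take $m=3$ and $q=1$ in Sec. 3.2, with $k$ so large that $7\sqrt\sigma<1/2$. Let $j_0=\lceil6/\sqrt\sigma\rceil$ and $\lambda=\sqrt{(j_0\sigma)^2-\kappa^2}$, so that $5\sqrt\sigma<\lambda\le7\sqrt\sigma$. On
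$$P=[0,\ell]^3\times\{v\in\mathbb R^3:|v|\le\lambda\}$$
define a function with upward bumps,
$$h(x,v)=h_0(x)+\sigma\sum_{j=j_0}^{N-1}\beta(x-c_j,v).$$
Lemma 3.7 applies to $K=K(h)\subset\mathbb R^7$. The gradient check in Proposition 3.8 shows that $K$ is a manifold with corners. Hence $\mathcal S=\partial K$ is a closed $6$-manifold. It is invariant under $O(3)$ acting on $v$.

**Lemma 3.13.** $U_\epsilon(\mathcal S)\simeq S^6$ for all $0\le\epsilon\le1$.

*Proof.* We start with an observation. Let $Z\subset\mathbb R^6$ be compact and contractible, let $G\subset Z$ be nonempty, convex and open in $\mathbb R^6$, and let both be semialgebraic. Then
$$\Sigma(Z\setminus G)\simeq S^6.\tag{3}$$
Indeed, $H^*(Z,Z\setminus G;\mathbb Z)=H_c^*(G;\mathbb Z)$, so $Z\setminus G$ has the cohomology of $S^5$. Its suspension is a simply connected polyhedron with the homology of $S^6$, which gives (3).

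Let $E=\{p:B_\epsilon(p)\subset\operatorname{int}K\}$, so that $U_\epsilon(\mathcal S)=U_\epsilon(K)\setminus E$. Put $t=\sqrt{\epsilon^2+\kappa^2}$ and $Z=\{(x,v)\in P:h_0(x)\le t\}$. The set $Z$ is contractible.

*Case $\epsilon\ge\lambda$.* Here $E$ is empty, and $j=\lfloor t/\sigma\rfloor$ satisfies $j_0\le j<N$. So $L_\epsilon$ is $Z$ with one open ball about $(c_j,0)$ removed. Apply Lemma 3.7 and (3).

*Case $\epsilon<\lambda$.* Here $L_\epsilon=Z$, so $W_\epsilon$ is contractible. The set $L_0$ is convex, because $f$ is convex on $\{f\le\sigma/2\}$. It contains the ball of radius $\lambda$ about $(c_0,0)$. Hence
$$G=\{y:B_\epsilon(y)\subset\operatorname{int}L_0\}\quad\text{and}\quad G'=\{y:B_\epsilon(y)\subset\operatorname{int}P\}$$
are nonempty convex open sets with $G\subset G'$. They are the slices of $E$ at $z=0$ and $z=5/2$. We show that the upper half of $U_\epsilon(\mathcal S)$ is contractible by cutting it at $z=5/2$.

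In the layer $z\ge5/2$, the fibre over each $y\in U_\epsilon(P)$ is an interval containing $3$. So this layer is contractible.

In the layer $0\le z\le5/2$, both $U_\epsilon(K)$ and $E$ are preserved by increasing $z$. For $E$, this holds because $\epsilon<1/2$ and membership in $K$ is monotone in $|z|\le3$. Thus each vertical fibre of $U_\epsilon(\mathcal S)$ in this layer is an interval or is empty.

If $y\in G$, the fibre is empty. If $y\in U_\epsilon(P)\setminus G$, the lowest point of the fibre of $U_\epsilon(K)$ is not in the open set $E$, so the fibre is nonempty. By (F3), the projection of the layer onto $U_\epsilon(P)\setminus G$ is a homotopy equivalence.

The top slice of this layer is $U_\epsilon(P)\setminus G'$. Both it and $U_\epsilon(P)\setminus G$ deformation retract onto $\partial U_\epsilon(P)$, radially from a point of $G$. So the layer deformation retracts onto its top slice, and the upper half is contractible.

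By symmetry, (F2) and (3), we get $U_\epsilon(\mathcal S)\simeq\Sigma(W_\epsilon\setminus G)\simeq S^6$. $\Box$

*Proof of Theorem 3.2(b).* The rank-one orthogonal projections of $\mathbb C^3$ form a copy of $\mathbb{CP}^2$ in a $7$-sphere. Stereographic projection and scaling give a smooth copy $Y\subset\mathbb R^7$ of reach greater than $2$. Let $\nu$ be its normal bundle, which has rank $3$.

Write $u=(x,z)\in\mathbb R^4$ and $\mathcal S=\{(u,v):(u,|v|)\in\Pi\}$, where $\Pi\subset\mathbb R^4\times[0,\lambda]$. In $\mathbb R^4\times\mathbb R^7\times\mathbb R^3$ define
$$\mathcal M=\{(u,y,0):(u,d_Y(y))\in\Pi\},\qquad\mathcal M'=\{(u,y,v):y\in Y,\ (u,v)\in\mathcal S\}.$$
Both are bundles over $Y$ with fibre $\mathcal S$, so both are closed simply connected $10$-manifolds. By (2), they lie in a ball independent of $k$. Each is within Hausdorff distance $\lambda$ of $\operatorname{pr}_u(\mathcal S)\times Y\times\{0\}$, and $\lambda\to0$ as $k\to\infty$.

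Fix $\epsilon\in[0,1]$. Moving $y$ straight to its nearest point in $Y$ deformation retracts $U_\epsilon(\mathcal M')$ onto $Y\times U_\epsilon(\mathcal S)$. Hence $U_\epsilon(\mathcal M')\simeq\mathbb{CP}^2\times S^6$.

We compute the offset of $\mathcal M$ inside $\mathbb R^{11}$, where it lies in $\{d_Y<2\}$. In that region, the distance from $(u,y)$ to $\mathcal M$ equals the distance from $(u,d_Y(y))$ to $\Pi$. It is at least that large because $d_Y$ is $1$-Lipschitz, and equality is attained along a normal ray through $y$. So $U_\epsilon(\mathcal M)$ is the bundle associated to $\nu$ with fibre $U_\epsilon(\mathcal S)$.

By Lemma 3.13 and Alexander duality, $\mathbb R^7\setminus U_\epsilon(\mathcal S)$ has exactly one bounded component, and that component is acyclic. It is $O(3)$-invariant. It contains a point $(u_0,0)$, since otherwise it would be a product with a factor $S^2$.

Radial projection from $(u_0,0)$ is an $O(3)$-equivariant map $U_\epsilon(\mathcal S)\to S^6$. By Alexander duality it has degree $\pm1$, so it is a homotopy equivalence. It induces a bundle map from $U_\epsilon(\mathcal M)$ to the sphere bundle $T$ of $\mathbb R^4\oplus\nu$. This map is a homotopy equivalence on each fibre, and hence a homotopy equivalence.

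Thus both manifolds have topological reach at least $1$, with $\mathcal M\simeq T$ and $\mathcal M'\simeq\mathbb{CP}^2\times S^6$. The manifold $T$ bounds a tubular neighbourhood of $Y$ in $\mathbb R^{11}$, so it is stably parallelizable and $w_2(T)=0$. On the other hand, $w_2(\mathbb{CP}^2\times S^6)\ne0$. By Wu's formula, the Stiefel–Whitney classes of closed manifolds are homotopy invariants [13]. Hence $\mathcal M\not\simeq\mathcal M'$. $\Box$

## 4 Conclusions

For closed orientable surfaces, the main objects of [17], topological reach is the right sampling scale up to a constant factor. For general compact manifolds it controls learning exactly when the ambient dimension is at most three. In that range, a learner who picks the radius at random matches the best possible precision, up to the constants in Theorem 3.1.

Proposition 3.8 also widens the gap between points and demonstrations. In a fixed ball of $\mathbb R^4$, no bounded number of random points can decide whether a manifold of topological reach at least $1$ has a hole. A teacher who knows the answer can convey it with one three-point loop. Such a teacher, however, cannot always have learned the answer from a modest sample.

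We have not determined the least dimension in which closed connected orientable manifolds behave as in Theorem 3.2(b). Our results place it between $3$ and $10$.

## A Packing a sequence in the plane

Comparing areas shows that the points in the next proposition have diameter at least of order $\sqrt N$. We need an additional logarithm. The estimate is a quantitative relative of a theorem of Besicovitch and Schoenberg on Jordan arcs [2]. Collecting one contribution from each scale follows the pattern of area bounds for circuit layouts [12].

**Proposition A.1.** Suppose $x_1,\dots,x_N\in\mathbb R^2$ satisfy $|x_i-x_j|^2\ge|i-j|$ for all $i,j$. Then
$$R:=1+\operatorname{diam}\{x_1,\dots,x_N\}\ge10^{-6}\sqrt N\,(2+\log N).$$

*Proof.* Put $c_*=10^{-6}$ and $\varphi(N)=\sqrt N(2+\log N)$. Since $\varphi(N)/N$ is nonincreasing for $N\ge1$, the function $\varphi$ is subadditive. We use induction on $N$, noting that every subsequence satisfies the hypothesis. The cases $N\le4$ are trivial, so let $N\ge5$.

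*Extending the index.* Let $\rho(y)=\min_i|y-x_i|$ and $F(y)=\min_i(i+2|y-x_i|^2)$. Suppose that $i$ attains $F(y)$ and $j$ attains $\rho=\rho(y)$, and put $a=|y-x_i|$. Then
$$2(a^2-\rho^2)\le j-i\le|x_i-x_j|^2\le(a+\rho)^2,$$
so $a\le3\rho$. Hence $F(x_j)=j$, and the local Lipschitz constant of $F$ is at most $12\rho$. Integrating along a segment gives $|F(y)-j|\le6|y-x_j|^2$ for all $y$ and $j$.

*One block.* Let $p\ge1$, $w=2^p$ and $L=w^2<N$. For a block of $L$ consecutive indices, spanning a real interval $J$, define
$$G(y)=\max\{\rho(y)/w,\ \operatorname{dist}(F(y),J)/L\}.$$
We have $G\le3/8$ on the disc of radius $1/2$ about each point of the block.

Fix $s\in(1/2,1)$. By induction, a component of the bounded open set $\{G<s\}$ that contains $r\ge1$ points of the block has diameter at least $c_*\varphi(r)$. By subadditivity, the diameters of the components sum to at least $c_*\varphi(L)$.

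A line that meets $b$ of these components contains at least $b$ points of $\{G=s\}$. Also, the lengths of the two coordinate projections of a connected set sum to at least its diameter. Integrate over horizontal lines, over vertical lines, and over $s$. The one-dimensional area formula gives
$$2\int_{\{1/2<G<1\}}|\nabla G|\ \ge\int_{\{1/2<G<1\}}\bigl(|\partial_1G|+|\partial_2G|\bigr)\ \ge\ \tfrac12c_*\varphi(L).\tag{4}$$

On this domain $\rho<w$, and $|\nabla G|\le12\rho/L$ almost everywhere. Where the second term of the maximum is active, this follows from the bound on $F$. Where the first is active, $\rho>w/2$, so $|\nabla G|\le1/w\le2\rho/L$.

*One scale.* Take $\lfloor N/L\rfloor\ge N/(2L)$ consecutive disjoint blocks. Each point of the plane satisfies $G<1$ for at most three of them. Summing (4) over the blocks gives
$$\frac{36}L\int_{\{\rho<w\}}\rho\ \ge\ \frac N{2L}\cdot\frac{c_*\varphi(L)}4,$$
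that is,
$$\int_{\{\rho<2^p\}}\frac\rho{2^p}\ \ge\ \frac{c_*N}{288}\,(2+p\log4).\tag{5}$$

*All scales.* Let $4^{p_0}<N\le4^{p_0+1}$, and sum (5) over $1\le p\le p_0$. The integrands sum to at most $2$ at each point. They vanish outside $\{\rho<\sqrt N\}$, which lies in a disc of radius $2R$ because $R\ge1+\sqrt{N-1}\ge\sqrt N$. Since $2+\log N\le4.8\,p_0$, we obtain
$$8\pi R^2\ \ge\ \frac{c_*N}{288}\cdot\frac{p_0^2\log4}2\ \ge\ \frac{c_*\varphi(N)^2}{288\cdot40}.$$
As $8\pi\cdot288\cdot40<10^6$, it follows that $R^2\ge c_*^2\varphi(N)^2$. $\Box$
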